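# The Exact Regret Exponent of Online Collaborative Learning under Selective Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CL-UCB algorithm monitors $M$ of $N$ units per cycle and learns their low-rank coefficient matrix by streaming alternating least squares. Each observation is stored with the factor estimates current at its arrival and is never refitted. We ask what this costs. For i.i.d. features under coverage and margin conditions, the answer depends on one number $\rho\in[0,1)$, the cosine of an angle between the two factor updates. On almost every run that converges to the true model, the regret is polylogarithmic if $\rho\le1/2$ and has exact order $T^{2\rho-1}$ if $\rho>1/2$. Two units sharing one uniform covariate already give $T^{\sqrt3-1}$, and every exponent in $(0,1)$ occurs. The $O(\sqrt T\log T)$ bound stated for CL-UCB therefore fails even under initialization at the truth. Polynomial recency weights only move the threshold, whereas the weights $t^{\log t}$ make the regret polylogarithmic for every $\rho$, at the same computational cost.

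## 1. Introduction

Kosolwattana, Wang and Lin (2023), abbreviated KWL, study a population of $N$ units of which only $M$ can be examined in each cycle. The condition of unit $i$ follows a regression with coefficient vector $Qc_i$. The columns of $Q$ are $K$ shared canonical models, and $c_i$ is a membership vector. Their algorithm, CL-UCB, keeps one least squares problem for $Q$ and another for the memberships. It monitors the units with the largest optimistic predictions.

The regressors in each problem are built from the estimate of the other factor. Once entered, they are frozen. This keeps the cost of a cycle independent of time, but it lets each factor pass its early errors to the other. The analysis of KWL bounds this effect by taking the errors to shrink geometrically from cycle to cycle. Geometric convergence is a property of repeated sweeps over a fixed data set, and it need not hold for a stream.

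We therefore ask: *how quickly does CL-UCB forget its own early errors, and what regret results?* Our contributions are as follows.

- We show that if an explicit cosine $\rho$ exceeds $1/2$, then on almost every convergent run the estimation error has exact order $t^{-(1-\rho)}$ and the regret has exact order $T^{2\rho-1}$. If $\rho\le1/2$, the regret is polylogarithmic.
- We show that selective monitoring alone can bring $\rho$ arbitrarily close to one, even with shared isotropic features.
- We determine the exponent for all polynomial recency weights, and give a tuning-free weighting with polylogarithmic regret for every $\rho$.

Section 2 reviews related work. Section 3 states the model and the results, Section 4 works out examples, and Section 5 concludes. Proofs are in the appendices.

## 2. Literature Review

### 2.1. Factorization bandits

The frozen-regressor update, the two-term bonus and the geometric-convergence argument come from Wang, Wu and Wang (2016, 2017). That argument draws on the local theory of batch alternating least squares (Uschmajew 2012). Those papers treat different models, and our theorems concern the monitoring model only.

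Low-rank and clustered bandits admit $\sqrt T$ guarantees by other methods (Jun et al. 2019, Lee et al. 2023, Lu and Zhang 2026). These results do not describe the streaming update, and we know of no earlier determination of its regret.

### 2.2. Linear contextual bandits

Optimism with a separate model for each arm has regret $\tilde O(\sqrt T)$ (Abbasi-Yadkori et al. 2011). Margin and coverage conditions like ours permit logarithmic regret (Goldenshluger and Zeevi 2013, Bastani et al. 2021). An invalid confidence bound does not by itself imply large regret; see Ben Yahmed et al. (2026) on this question for LinUCB. We therefore bound the regret directly.

### 2.3. Stochastic approximation and alternating projections

Recursions with gain $1/t$ lose the rate $t^{-1/2}$ when an eigenvalue of the mean dynamics falls below $1/2$. This goes back to Chung (1954). Marcet and Sargent (1995) discuss it for least squares learning, and Zhang (2016) gives multivariate limit theorems. The angle we use is the Friedrichs angle, which governs alternating projections (Kayalar and Weinert 1988). Mairal et al. (2010) suggest discounting old terms to speed up online matrix factorization.

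We combine these ideas in a setting where the design is chosen by the algorithm and the factors are not identifiable. An exact regret order also requires that the slowest mode almost never vanishes. This resembles the avoidance of unstable equilibria (Pemantle 1990, Brandière and Duflo 1996). We prove it by symmetrization, which needs only Lipschitz mean dynamics.

## 3. Method

### 3.1. Problem Statement

Fix $1\le M<N$. In cycle $t$ the learner sees $X_t=(x_{t,1},\dots,x_{t,N})$, with $x_{t,i}\in\mathbb R^p$. The $X_t$ are i.i.d. and bounded. Features of different units may be dependent or equal. The learner selects a set $S_t$ of $M$ units and observes

$$y_{t,i}=x_{t,i}^\top\beta_i+\epsilon_{t,i},\qquad i\in S_t .$$

The noises are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of the features. The matrix $B^*=[\beta_1,\dots,\beta_N]$ has known rank $K\ge1$.

For a matrix $B$ with columns $B_i$, let $S_B(X)$ consist of the $M$ units with the largest $x_i^\top B_i$. Let $\Delta_B(X)$ be the gap between the $M$th and $(M+1)$th largest values. Ties are broken by index. Write $S^*=S_{B^*}$ and $\Delta=\Delta_{B^*}$. The regret is the random variable

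$$R(T)=\sum_{t\le T}\Big(\sum_{i\in S^*(X_t)}x_{t,i}^\top\beta_i-\sum_{i\in S_t}x_{t,i}^\top\beta_i\Big).$$

A *true factorization* is a pair $\theta^*=(Q^*,C^*)\in\mathbb R^{p\times K}\times\mathbb R^{K\times N}$ with $Q^*C^*=B^*$. Changing one factor moves $B^*$ within one of the subspaces

$$U=\{QC^*:Q\in\mathbb R^{p\times K}\},\qquad V=\{Q^*C:C\in\mathbb R^{K\times N}\}.$$

These do not depend on the choice of true factorization.

**Assumption 1 (coverage).** Each $\Gamma_i=\mathbb E[x_ix_i^\top\mathbf 1\{i\in S^*(X)\}]$ is positive definite.

**Assumption 2 (margin).** There is $L$ such that $\mathbb P(\Delta_B(X)\le\varepsilon)\le L\varepsilon$ for all $\varepsilon>0$ and all rank-$K$ matrices $B$ near $B^*$.

These two assumptions hold throughout. The third is used only for regret lower bounds. It says that an error in the canonical subspace changes some decisions.

**Assumption 3 (reverse margin).** For each $E\in(U+V)\setminus V$ there is $\ell>0$ such that, for all small $\varepsilon>0$, the following event has probability at least $\ell\varepsilon$: $\Delta(X)\ge\ell\varepsilon$, and some $i\in S^*(X)$ and $j\notin S^*(X)$ satisfy

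$$x_j^\top(\beta_j+\varepsilon E_j)\ge x_i^\top(\beta_i+\varepsilon E_i)+\ell\varepsilon .$$

### 3.2. CL-UCB with Weights

For an estimate $\theta=(Q,C)$, where $C$ has columns $c_i$, set

$$u_{t,i}=c_i\otimes x_{t,i},\qquad v_{t,i}=e_i\otimes Q^\top x_{t,i}.$$

Then $x_{t,i}^\top Qc_i=u_{t,i}^\top\operatorname{vec}Q=v_{t,i}^\top\operatorname{vec}C$. Fix a number of sweeps $J\ge1$, weights $w_t$, and deterministic exploration parameters $\alpha_t^q,\alpha_t^c\ge0$ of order $O((\log t)^m)$, with $m\ge0$.

**Algorithm 1.** Start from factors $\theta_0$, positive definite matrices $A_0,D_0$, and vectors $b_0,d_0$. In cycle $t$:

1. Monitor the $M$ units with the largest scores
$$x_{t,i}^\top Qc_i+\sqrt{w_t}\big(\alpha^q_t\|u_{t,i}\|_{A^{-1}}+\alpha^c_t\|v_{t,i}\|_{D^{-1}}\big).$$
2. Repeat $J$ times. Form $u_{t,i},v_{t,i}$ from the current factors and, summing over $i\in S_t$, update
$$A\leftarrow A+w_t\sum u_{t,i}u_{t,i}^\top,\qquad b\leftarrow b+w_t\sum u_{t,i}y_{t,i},$$
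$$D\leftarrow D+w_t\sum v_{t,i}v_{t,i}^\top,\qquad d\leftarrow d+w_t\sum v_{t,i}y_{t,i}.$$
Then set $\operatorname{vec}Q=A^{-1}b$ and $\operatorname{vec}C=D^{-1}d$.

With $w_t=1$, this is the pseudocode of KWL with a fixed number of inner iterations, written in the coordinates $C$. Both their theoretical and their tuned exploration parameters are allowed. Their main text also displays normal equations that refit all past regressors. We study the frozen version, which is the one their pseudocode runs and their regret proof analyzes.

The *KWL start* has $A_0=\eta_1I$, $b_0=d_0=0$, and $D_0$ equal to a ridge term plus a graph Laplacian term. A *centered start* has $b_0=A_0\operatorname{vec}Q_0$ and $d_0=D_0\operatorname{vec}C_0$. We consider the weights $w_t=t^a$ with $a\ge0$, and $w_t=t^{\log t}$.

### 3.3. The Angle between the Two Updates

Give $\mathbb R^{p\times N}$ the inner product induced by optimal monitoring,

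$$\langle E,E'\rangle=\sum_iE_i^\top\Gamma_iE_i',$$

with norm $\|\cdot\|$. Define

$$\rho=\max\{\langle E,E'\rangle:\ E\in U,\ E'\in V,\ E,E'\perp U\cap V,\ \|E\|,\|E'\|\le1\}.$$

By compactness, $0\le\rho<1$. Let $P_U,P_V,\Pi$ be the orthogonal projections onto $U$, $V$ and $U+V$. Put

$$\mathcal A=P_U+P_V+(I-\Pi).$$

This operator governs the linearized error dynamics.

**Lemma 1.** *The operator $\mathcal A$ is self-adjoint with spectrum in $[1-\rho,2]$. If $\rho>0$, then $1-\rho$ is an eigenvalue, and its eigenvectors lie in $(U+V)\setminus V$.*

The cosine can be large only if different units are observed on different feature distributions.

**Proposition 1.** *If $K=\min(p,N)$, then $\rho=0$. If $\pi_i\Gamma_0\preceq\Gamma_i\preceq\chi\pi_i\Gamma_0$ for all $i$, with $\Gamma_0\succ0$ and $\pi_i>0$, then $\rho\le(\chi-1)/(\chi+1)$.*

### 3.4. Proper Initialization

Let $\mathcal C$ be the event that the iterates, including those within cycles, converge to a true factorization. The proof in KWL uses "proper initialization" to obtain such convergence. Our theorems hold on $\mathcal C$ for every start, and the next result shows that they are not vacuous.

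Call a rank-$K$ matrix *admissible* if Assumptions 1 and 2 hold with it in place of $B^*$. Let $\mathcal B$ be the connected component of $B^*$ among admissible matrices.

**Proposition 2.**

*(a) Suppose that, with positive probability, the estimate $Q_kC_k$ after some cycle $k\ge1$ lies in $\mathcal B$. Then $\mathbb P(\mathcal C)>0$. For a centered start, $k=0$ is also allowed.*

*(b) Fix a true factorization $\theta^*$, matrices $A_0,D_0\succ0$, and $\delta_0>0$. For all $\theta_0$ in some neighborhood of $\theta^*$ and all large $\eta$, the centered start with matrices $\eta A_0,\eta D_0$ has $\mathbb P(\mathcal C)\ge1-\delta_0$.*

### 3.5. Regret Analysis

Write $E_t=Q_tC_t-B^*$. In the following theorems the implied constants may depend on the instance and on the run.

**Theorem 1.** *Let $w_t=t^a$ and $\nu=(1+a)(1-\rho)$. For every start, the following hold almost surely on $\mathcal C$.*

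*(a) If $\nu<1/2$, then $t^\nu E_t\to Z$, where $Z\ne0$ and $\mathcal AZ=(1-\rho)Z$. Moreover $R(T)=O(T^{1-2\nu})$, and under Assumption 3,*

$$0<\liminf_{T\to\infty}\frac{R(T)}{T^{1-2\nu}}\le\limsup_{T\to\infty}\frac{R(T)}{T^{1-2\nu}}<\infty .$$

*(b) If $\nu\ge1/2$, then $\|E_t\|^2=O((\log t)^4/t)$ and $R(T)=O((\log T)^{2m+5})$.*

CL-UCB is the case $a=0$, in which $1-2\nu=2\rho-1$. Its bonus is at most $t^{-1/2}$ times a logarithmic factor on $\mathcal C$. Under Assumption 3 there are thus three regimes.

| Cosine | Regret of CL-UCB on $\mathcal C$ | Comparison with KWL |
|---|---|---|
| $\rho\le1/2$ | polylogarithmic | better than their regret bound |
| $1/2<\rho\le3/4$ | $\Theta(T^{2\rho-1})$ | their confidence bound fails |
| $\rho>3/4$ | $\Theta(T^{2\rho-1})$ | their confidence and regret bounds fail |

Section 4 shows that $\rho$ can be arbitrarily close to one, so no fixed $a$ gives polylogarithmic regret on all instances. Slightly faster weights do.

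**Theorem 2.** *Let $w_t=t^{\log t}$. For every start and every $\rho$, almost surely on $\mathcal C$, we have $\|E_t\|^2=O((\log t)^4/t)$ and $R(T)=O((\log T)^{2m+5})$.*

### 3.6. Implementing the Weights

The weights need not be stored. At the beginning of each cycle $t\ge2$, multiply $A,b,D,d$ by $w_{t-1}/w_t$, and then run the unweighted cycle. This gives exactly the scores and estimates of Algorithm 1. For Theorem 2 the multiplier is approximately $1-2(\log t)/t$, and no estimate of $\rho$ is needed.

## 4. Examples

### 4.1. One Shared Covariate

Let $N=2M$, $p=2$ and $K=1$. All units have the feature vector $(1,z_t)^\top$. The covariate is bounded and symmetric with unit variance. Its density is bounded, and is bounded away from zero near the origin. Unit $i$ has mean $c_iz_t$, where the memberships are nonzero and come in $M$ opposite pairs. The features are isotropic: $\mathbb E[xx^\top]=I$.

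**Proposition 3.** *This model satisfies Assumptions 1–3, and $\rho=\mathbb E|z|$.*

Every value of $\mathbb E|z|$ in $(0,1)$ is possible, so every regret exponent in $(0,1)$ occurs for CL-UCB.

The mechanism is easy to see for $N=2$ and $c=(1,-1)$. Unit 1 is monitored when $z>0$ and unit 2 when $z<0$. On these observations, an error in the shared intercept appears as a multiple of $\operatorname{sign}z$. A common error in the two memberships appears as a multiple of $z$. These functions have correlation $\mathbb E|z|$, so each factor can largely conceal the other's error. If units were sampled at random, the two errors would be orthogonal.

**Corollary 1.** *Let $N=2$, $M=1$ and $c=(1,-1)$, and let $z$ be uniform on $[-\sqrt3,\sqrt3]$. For every start, CL-UCB satisfies*

$$R(T)=\Theta\big(T^{\sqrt3-1}\big)\quad\text{almost surely on }\mathcal C .$$

*Suppose also that $J=1$ and that the KWL start is used, with any positive ridge parameters, any nonnegative similarity weight, and $\theta_0$ at or near a true factorization. Then $\mathbb P(\mathcal C)>0$, and hence $\mathbb ER(T)=\Omega(T^{\sqrt3-1})$.*

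Here $\sqrt3-1\approx0.732$. On this instance CL-UCB is polynomially worse than optimism with two independent models.

### 4.2. Unit-Specific Features

**Proposition 4.** *Suppose every $\beta_i$ is nonzero, and $X$ has a bounded density on $\mathbb R^{pN}$ that is bounded away from zero near the origin. Then Assumptions 1–3 hold.*

## 5. Conclusion

On convergent runs, CL-UCB forgets its early errors at a polynomial rate set by the angle between its two updates. Selective monitoring can make this angle small and the regret nearly linear. Discounting the stored statistics removes the polynomial loss.

The results are asymptotic and concern i.i.d. features. They do not assert almost sure convergence from arbitrary starts, and they do not cover the polynomial-in-time features in the experiments of KWL. The main simulation there has $K=p=3$, for which the effect found here is absent in the i.i.d. setting by Proposition 1. Deterministic time features, and populations containing units that are never optimal, remain open.

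## Appendix A. Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** The principal-angle decomposition splits $U+V$ orthogonally into three kinds of invariant subspaces. On $U\cap V$, the operator $P_U+P_V$ equals $2$. On a line contained in one subspace and orthogonal to the other, it equals $1$. On a plane spanned by a principal pair with cosine $\rho_k\in(0,1)$, its eigenvalues are $1\pm\rho_k$. When $\rho>0$, the largest $\rho_k$ is $\rho$. On $(U+V)^\perp$ we have $\mathcal A=I$. Finally, $E\in V$ implies $\langle E,\mathcal AE\rangle\ge\|E\|^2$. ∎

**Proof of Proposition 1.** If $K=\min(p,N)$, one of $U,V$ is the whole space, so $\rho=0$.

For the second claim, use the reference inner product with $\pi_i\Gamma_0$ in place of $\Gamma_i$. The map $E\mapsto\Gamma_0^{1/2}E\operatorname{diag}(\sqrt{\pi_i})$ turns it into the Frobenius product. The two projections then become a right and a left multiplication, so they commute. Hence $U$ and $V$ are orthogonal modulo $U\cap V$ in the reference product.

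Let $E,E'$ be unit vectors as in the definition of $\rho$. The classes of $E+E'$ and $E-E'$ have equal reference quotient norms. Their actual squared quotient norms are $2\pm2\langle E,E'\rangle$, so these have ratio at most $\chi$. Rearranging gives the bound. ∎

## Appendix B. Local Analysis

We write $|\cdot|$ for Euclidean norms, $\mathcal F_t$ for the history through cycle $t$, and $\mathbb E_t$ for conditioning on it. The letters $L$ and $\ell$ denote large and small positive constants. Let $\Lambda_t$ be a sufficiently high fixed power of $1+\max_i|\epsilon_{t,i}|$. It is independent of the past and has all moments. Put

$$\lambda=1-\rho,\qquad s_t=\sum_{k\le t}w_k,\qquad\gamma_t=w_t/s_t,\qquad\omega_t=\gamma_t^{1/2}(\log t)^m .$$

For $w_t=t^a$, we have $\gamma_t=(1+a)/t+O(t^{-2})$. For $w_t=t^{\log t}$, the identity $w_k/w_t=(k/t)^{\log(kt)}$ gives $\gamma_t\asymp(\log t)/t$. In both cases $\gamma_t\ge1/t$ and $\omega_t^2=t^{-1+o(1)}$.

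Treat $p\times N$ matrices as vectors. With $\phi_{t,i}=x_{t,i}e_i^\top$, define

$$\hat\Gamma_t=\sum_{i\in S_t}\phi_{t,i}\phi_{t,i}^\top,\qquad \xi_t=\sum_{i\in S_t}\phi_{t,i}\epsilon_{t,i},\qquad \Gamma(B)=\mathbb E\sum_{i\in S_B(X)}\phi_i\phi_i^\top .$$

Let $\Gamma=\Gamma(B^*)$, so that $\langle E,E'\rangle=E^\top\Gamma E'$. Let $\mathcal L_\theta(Q',C')=Q'C+QC'$ be the derivative of the product map. Then $\mathcal L_\theta^\top\phi_{t,i}=(u_{t,i},v_{t,i})$. Let $\operatorname{bd}$ keep the two diagonal blocks belonging to $Q$ and $C$. Set

$$W_t=\operatorname{diag}(A_t,D_t),\quad H_t=\frac{W_t}{Js_t},\quad H^\circ(\theta)=\operatorname{bd}(\mathcal L_\theta^\top\Gamma\mathcal L_\theta),\quad G_t=H_t-H^\circ(\theta_t).$$

The *state* is $(\theta_t,H_t)$. The *center* of a true factorization $\theta^*$ is $(\theta^*,H^\circ(\theta^*))$. Its second component is positive definite, because $\Gamma\succ0$ and both factors have rank $K$.

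**Lemma 2.** *Suppose $t$ is large and $(\theta,H)=(\theta_{t-1},H_{t-1})$ lies in a small neighborhood of a center. Write $E=E_{t-1}$ and $G=G_{t-1}$. The increments of $\theta,H,E,G$ in cycle $t$ are $O(\gamma_t\Lambda_t)$, and*

$$\mathbb E_{t-1}[\theta_t-\theta]=-\gamma_t\Phi E+O(\gamma_t\omega_t),\tag{1}$$

$$\mathbb E_{t-1}[H_t-H]=\gamma_t(\bar H(\theta)-H)+O(\gamma_t\omega_t),\tag{2}$$

$$\mathbb E_{t-1}[G_t-G]=-\gamma_tG+O(\gamma_t(|E|+\omega_t)),\tag{3}$$

$$\mathbb E_{t-1}[E_t-E]=-\gamma_t(\mathcal A+\Psi)E+O(\gamma_t\omega_t|E|+\gamma_t^2).\tag{4}$$

*Here $\Phi,\bar H,\Psi$ are Lipschitz functions of the state, with $\bar H-H^\circ=O(|E|)$ and $\Psi=O(|E|+|G|)$.*

**Proof.** After the very first sweep, $b=A\operatorname{vec}Q$ and $d=D\operatorname{vec}C$. Every later sweep therefore adds

$$w_tW^{-1}\mathcal L^\top\big(\xi_t-\hat\Gamma_t(QC-B^*)\big)\tag{5}$$

to the current factors, where $W$ is the updated matrix. Since $W\succeq W_{t-1}$, we have $w_tW^{-1}=O(\gamma_t)$. By induction over the $J$ sweeps, all iterates in the cycle are within $O(\gamma_t\Lambda_t)$ of $\theta$, and $w_tW^{-1}=\gamma_tH^{-1}/J+O(\gamma_t^2\Lambda_t)$. Summing over the sweeps gives

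$$\begin{aligned}\theta_t-\theta&=\gamma_tH^{-1}\mathcal L_\theta^\top(\xi_t-\hat\Gamma_tE)+O(\gamma_t^2\Lambda_t),\\ H_t-H&=\gamma_t\big(\operatorname{bd}(\mathcal L_\theta^\top\hat\Gamma_t\mathcal L_\theta)-H\big)+O(\gamma_t^2\Lambda_t),\\ E_t-E&=\mathcal L_\theta(\theta_t-\theta)+O(\gamma_t^2\Lambda_t).\end{aligned}\tag{6}$$

Let $B=B^*+E$. All bonuses are $O(\omega_t)$, so Assumption 2 gives $\mathbb E_{t-1}\hat\Gamma_t=\Gamma(B)+O(\omega_t)$. The same assumption makes $\Gamma(\cdot)$ Lipschitz on rank-$K$ matrices near $B^*$, because $S_B\ne S_{B'}$ forces $\Delta_B\le L|B-B'|$. This proves (1) and (2), with

$$\Phi=H^{-1}\mathcal L_\theta^\top\Gamma(B),\qquad\bar H(\theta)=\operatorname{bd}(\mathcal L_\theta^\top\Gamma(B)\mathcal L_\theta).$$

Expanding the quadratic map $H^\circ$ gives (3).

For (4), replace $H$ by $H^\circ(\theta)$ and $\Gamma(B)$ by $\Gamma$ in $\mathcal L_\theta\Phi$. This changes it by $O(|G|+|E|)$. The result is

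$$\sum_{k=1}^2\mathcal L_k(\mathcal L_k^\top\Gamma\mathcal L_k)^{-1}\mathcal L_k^\top\Gamma,$$

where $\mathcal L_1,\mathcal L_2$ are the two blocks of $\mathcal L_\theta$. The summands are the orthogonal projections onto the subspaces $U,V$ associated with $B$. They depend smoothly on $B$, so their sum is $P_U+P_V+O(|E|)$.

It remains to insert $I-\Pi$. Let $p_B$ and $r_B$ be the Euclidean projections onto the column and row spaces of $B$. We have $(I-p_B)E(I-r_{B^*})=0$ and $E-(I-p_{B^*})E(I-r_{B^*})\in U+V$. Hence

$$(I-\Pi)E=(I-\Pi)\big[(p_B-p_{B^*})E(I-r_{B^*})\big]=:\Psi_0E,$$

where the linear map $\Psi_0$ is smooth in $B$ and is $O(|E|)$. Take $\Psi=\mathcal L_\theta\Phi-P_U-P_V-\Psi_0$. ∎

**Lemma 3.** *Fix a center and a sufficiently small $r>0$. Suppose $n$ is large and the state at time $n$ is at distance $d\le r/2$ from the center. Let $\tau$ be the first later time at which the distance exceeds $r$. Then*

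$$\mathbb P(\tau<\infty\mid\mathcal F_n)\le Ld+o(1),$$

*where $o(1)$ is deterministic as $n\to\infty$. Almost surely on $\{\tau=\infty\}$, the event $\mathcal C$ holds and*

$$\sum_tt^\kappa\gamma_t(|E_t|+|G_t|)<\infty\qquad\text{for }0\le\kappa<\lambda/4.\tag{7}$$

**Proof.** For $n<t\le\tau$, Lemmas 1 and 2 give

$$\mathbb E_{t-1}\|E_t\|^2\le(1-\tfrac32\lambda\gamma_t)\|E_{t-1}\|^2+L\gamma_t^2,$$

$$\mathbb E_{t-1}|G_t|^2\le(1-\gamma_t)|G_{t-1}|^2+L\gamma_t(\|E_{t-1}\|^2+\omega_t^2).$$

Thus $\mathcal V_t=\|E_t\|^2+\lambda|G_t|^2/(2L)$ satisfies

$$\mathbb E_{t-1}\mathcal V_t\le(1-\lambda\gamma_t)\mathcal V_{t-1}+O(\gamma_t\omega_t^2).$$

Since $\gamma_t\ge1/t$ and $\omega_t^2=o(t^{-\lambda/2})$, induction yields

$$\mathbb E_n[\mathcal V_t\mathbf 1\{\tau\ge t\}]\le\mathcal V_n\exp\Big(-\lambda\sum_{n<k\le t}\gamma_k\Big)+t^{-\lambda/2}.$$

Taking square roots and summing proves (7). It also gives

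$$\mathbb E_n\sum_{n<t\le\tau}\gamma_t(|E_{t-1}|+|G_{t-1}|+\omega_t)\le Ld+o(1).$$

By (1) and (2), this bounds the expected total variation of the predictable part of the stopped state. Its martingale part has variance $O(\sum_{t>n}\gamma_t^2)=o(1)$. The inequalities of Markov and Doob now give the exit probability.

Both parts converge almost surely. On $\{\tau=\infty\}$ the limit has $E=0$, by (7) and $\sum\gamma_t=\infty$. The iterates within cycles have the same limit, because $\gamma_t\Lambda_t\to0$ almost surely. ∎

**Lemma 4.** *Let $\theta^*$ be a true factorization and $0<\delta\le1$. If every iterate used in cycles $k+1,\dots,n$ is within $\delta$ of $\theta^*$, then*

$$|H_n-H^\circ(\theta^*)|\le L\delta+L(|W_k|+s_k)/s_n+\zeta_n .$$

*Here $L$ is locally bounded in $\theta^*$, and $\zeta_n\to0$ almost surely. The variable $\zeta_n$ is a function of the features, and depends on the start only through a lower bound on the least eigenvalue of $W_0$.*

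**Proof.** If $S_t\ne S^*(X_t)$, a selected nonoptimal unit scores at least as high as an unselected optimal unit. Bonuses are nonnegative. So either $\Delta(X_t)\le L\delta$, or some selected unit has a bonus above $\delta$.

For bounded i.i.d. variables $f_t$, the series $\sum\gamma_t(f_t-\mathbb Ef_t)$ converges almost surely. By Kronecker's lemma, $s_n^{-1}\sum_{t\le n}w_tf_t\to\mathbb Ef_1$. Cycles of the first kind therefore have weighted frequency at most $L\delta+o(1)$. Likewise, the weighted average of $\sum_{i\in S^*(X_t)}\phi_{t,i}\phi_{t,i}^\top$ tends to $\Gamma$.

For the second kind we use the standard determinant argument (Abbasi-Yadkori et al. 2011). For each selected unit $i$,

$$\frac{\det W_t}{\det W_{t-1}}\ge1+w_t\big(\|u_{t,i}\|_{A_{t-1}^{-1}}^2+\|v_{t,i}\|_{D_{t-1}^{-1}}^2\big).$$

Each such cycle thus raises $\log\det W$ by at least $\ell\delta^2(\log n)^{-2m}$. The total increase from $k$ to $n$ is $O((\log n)^2)$. Their weighted frequency is therefore $O(\gamma_n\delta^{-2}(\log n)^{2m+2})=o(1)$.

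Finally, replacing every iterate by $\theta^*$ changes the normalized Gram sum by $O(\delta)$. The first $k$ cycles account for the middle term. ∎

Apply Lemma 4 to a countable dense set of true factorizations and to rational $\delta$. It follows that, almost surely on $\mathcal C$, the state converges to a center.

## Appendix C. Proof of Proposition 2

**Part (a).** Condition on a history with $Q_kC_k\in\mathcal B$. Let $\mathcal B_+$ be the set of $B\in\mathcal B$ for which convergence to a factorization of $B$ has positive probability when the later outcomes are generated by $B$. We show that $\mathcal B_+$ is nonempty, open and closed in $\mathcal B$.

First take $Q_kC_k$ as the truth. Fix a small $\delta$ and then a large $n$. By (5) and $W\succeq W_0$, all iterates up to cycle $n$ stay within $\delta$ of $\theta_k$ if the intervening noises are small enough. That event has positive probability and is independent of the features. Lemmas 4 and 3 then give $Q_kC_k\in\mathcal B_+$.

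Admissibility is an open condition among rank-$K$ matrices, since $\Gamma(\cdot)$ is continuous near any admissible matrix. The cosine $\rho$ is continuous too, since $\dim(U\cap V)=K^2$ is constant. Each point of $\mathcal B$ therefore has a neighborhood $\mathcal O$ with continuous factorizations $\theta(B)$ at which Lemma 3 holds with common constants. Choose $d_*$ so that the exit probability from distance $d_*$ is at most $1/2$ for large $n$. Shrink $\mathcal O$ until all these centers are within $d_*/2$ of each other.

Let $B\in\mathcal O\cap\mathcal B_+$ and $B'\in\mathcal O$. Pick a factorization of $B$ in the support of the limit under $B$. Any two factorizations are related by $(Q,C)\mapsto(QP,P^{-1}C)$ with $P$ invertible. The scores and updates are equivariant under this change of coordinates, with $A,b,D,d$ transformed accordingly. We may thus assume that the chosen factorization is $\theta(B)$.

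At some large fixed time, the state is then within $d_*/2$ of its center with positive probability under $B$. The same holds under $B'$, because Gaussian noise makes the laws of finite histories equivalent. Lemma 3 gives $B'\in\mathcal B_+$. Each $\mathcal O$ is therefore contained in $\mathcal B_+$ or disjoint from it, so $\mathcal B_+=\mathcal B$.

**Part (b).** Fix a small $\delta$, and let $n$ be the first time with $s_n\ge\eta/\delta$. Put $h_t=w_t/\eta$. As $\eta\to\infty$, we have $\sum_{t\le n}h_t\le2/\delta$ and $\sum_{t\le n}h_t^2\to0$.

While $|\theta_{t-1}-\theta^*|\le1$, expand (5) as in Lemma 2, now using $w_tW^{-1}=O(h_t)$. All moves in cycle $t$ are $O(h_t\Lambda_t)$, and the conditional mean increment is $O(h_t|\theta_{t-1}-\theta^*|+h_t^2)$. Apply the inequalities of Doob and Gronwall to the process stopped on leaving this ball. All its iterates up to cycle $n$ lie within

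$$e^{L/\delta}\big(|\theta_0-\theta^*|+o_{\mathbb P}(1)\big)$$

of $\theta^*$. For $\theta_0$ close enough, this is less than $\delta$ with probability tending to one.

Lemma 4 with $k=0$ then puts the state within $L\delta$ of the center with probability tending to one. Lemma 3 gives $\mathbb P(\mathcal C)\ge1-L\delta-o(1)$. Choose $\delta$ small enough. ∎

## Appendix D. Proofs of Theorems 1 and 2

We use two standard facts.

- *Robbins and Siegmund (1971).* Suppose $f_t\ge0$ is adapted and $\mathbb E_{t-1}f_t\le(1+g_t)f_{t-1}+g_t'$, with $g_t,g_t'\ge0$ predictable. Then $f_t$ has a finite limit almost surely on $\{\sum(g_t+g_t')<\infty\}$.
- *Conditional Borel–Cantelli lemma.* Suppose $r_t\ge0$ is adapted and uniformly bounded, and let $\bar r_t=\mathbb E_{t-1}r_t$. Almost surely, either $\sum r_t$ and $\sum\bar r_t$ are both finite, or the ratio of their partial sums tends to one.

Countably many of the open balls of radius $r/2$ from Lemma 3 cover all centers. On $\mathcal C$, the state eventually stays in one of them. It therefore suffices to fix a center and a large $n$, condition on a state at time $n$ within $r/2$ of the center, and work on $\{\tau=\infty\}$. All processes below are stopped at $\tau$.

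Let $r_t$ be the regret of cycle $t$. Every score is within $\varepsilon_t=L(|E_{t-1}|+\omega_t)$ of the true mean. Hence $r_t\le2M\varepsilon_t\mathbf 1\{\Delta(X_t)\le2\varepsilon_t\}$, and Assumption 2 gives

$$\bar r_t\le L(|E_{t-1}|^2+\omega_t^2).\tag{8}$$

**Step 1: Theorem 1(b) and Theorem 2.** In both cases $2\lambda\gamma_t\ge1/t-O(t^{-2})$. By (4) and (7),

$$\mathbb E_{t-1}\|E_t\|^2\le(1-1/t+g_t)\|E_{t-1}\|^2+L(\log t)^2/t^2,$$

with $g_t$ predictable and summable. The Robbins–Siegmund theorem shows that $t\|E_t\|^2/(\log t)^4$ is bounded. Summing (8) and applying the conditional Borel–Cantelli lemma gives the regret bound.

**Step 2: the rescaled error converges.** From now on $w_t=t^a$ and $\nu<1/2$. Put $Y_t=t^\nu E_t$ and $\mathcal N=(1+a)\mathcal A-\nu I\succeq0$. Equation (4) becomes

$$Y_t=\Big(I-\frac{\mathcal N}t\Big)Y_{t-1}-\frac{1+a}t\Psi_{t-1}Y_{t-1}+O\Big(\frac{\omega_t(1+|Y_{t-1}|)}t\Big)+\mu_t,\tag{9}$$

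where $\mu_t=O(t^{\nu-1}\Lambda_t)$ is a martingale difference. Since $\sum t^{2\nu-2}<\infty$, the Robbins–Siegmund theorem and (7) show that $Y_t$ is bounded.

Choose $\kappa>0$ smaller than $\lambda/4$, $1/2-\nu$, and every positive eigenvalue of $\mathcal N$. Write (9) as $Y_t=(I-\mathcal N/t)Y_{t-1}+z_t$. The series $\sum t^\kappa z_t$ converges almost surely: its predictable part converges absolutely by (7), and its martingale part is bounded in $L^2$.

In $\ker\mathcal N$, summation by parts shows that $Y_t$ converges with remainder $o(t^{-\kappa})$. In an eigendirection with eigenvalue $h>0$, divide the recursion by $\prod_{n<k\le t}(1-h/k)\asymp t^{-h}$. Kronecker's lemma then shows that this component is $o(t^{-\kappa})$. Hence

$$Y_t=Z+o(t^{-\kappa}),\qquad\mathcal AZ=\lambda Z.\tag{10}$$

**Step 3: the limit is nonzero.** Let $\mathcal Z=\{\tau=\infty,\ Z=0\}$. For $k>n$, define

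$$\mathcal G_k=\Big\{\tau=\infty,\quad|Y_t|\le t^{-\kappa}\text{ for all }t\ge k,\quad\sum_{t\ge k}|G_t|/t\le k^{-\kappa}\Big\}.$$

By (7) and (10), $\mathbf 1_{\mathcal G_k}\to\mathbf 1_{\mathcal Z}$ almost surely. Lévy's zero–one law gives $\mathbb P(\mathcal G_k\mid\mathcal F_k)\to\mathbf 1_{\mathcal Z}$ in $L^1$. To prove $\mathbb P(\mathcal Z)=0$, it suffices to bound these conditional probabilities uniformly away from one.

Given $\mathcal F_k$ with $\tau>k$, run two independent continuations of the algorithm, and mark the second with primes. Stop both at $\tau\wedge\tau'$. Let $\mathcal M$ be the sum of the suprema of the norms of the martingale sums driving $Y-Y'$, $\theta-\theta'$ and $H-H'$ after time $k$. Doob's inequality gives

$$\mathbb E_k\mathcal M=O(k^{\nu-1/2}).\tag{11}$$

On $\mathcal G_k\cap\mathcal G_k'$, the quantity

$$\mathcal S=\sup_{t\ge k}\big(|Y_t-Y_t'|+|\theta_t-\theta_t'|+|H_t-H_t'|\big)$$

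is finite. The Lipschitz bounds of Lemma 2 and the definition of $\mathcal G_k$ give

$$\sum_{t\ge k}\frac{|\Psi_tY_t-\Psi_t'Y_t'|}t\le L\mathcal S\sum_{t\ge k}\frac{|E_t|+|G_t|+|Y_t'|}t\le Lk^{-\kappa}\mathcal S.\tag{12}$$

Similarly, since $E_t=t^{-\nu}Y_t$,

$$\sum_{t\ge k}\frac{|\Phi_tE_t-\Phi_t'E_t'|}t\le Lk^{-\nu}\mathcal S.$$

We also have $\sum_{t>k}\omega_t/t=O(\omega_k)$.

If a scalar sequence satisfies $f_t=j_tf_{t-1}+g_t$, with $f_k=0$ and $j_t\in[0,1]$, then summation by parts gives $\sup|f_t|\le2\sup_t|\sum_{k<s\le t}g_s|$. Apply this to the difference of the two copies of (9), in each eigendirection of $\mathcal N$. Using (1) as well, we obtain

$$\sup|Y_t-Y_t'|+\sup|\theta_t-\theta_t'|\le L(k^{-\kappa}\mathcal S+\omega_k+\mathcal M).$$

The averaging recursion (2) gives

$$\sup|H_t-H_t'|\le L(\sup|\theta_t-\theta_t'|+\omega_k+\mathcal M).$$

For large $k$, it follows that $\mathcal S\le L(\omega_k+\mathcal M)$.

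Fix a unit vector $F\in\ker\mathcal N$ and put

$$\Xi=\sum_{t>k}\langle F,\mu_t-\mu_t'\rangle .$$

After $\tau\wedge\tau'$, replace the summands by independent $N(0,t^{2\nu-2})$ variables. On $\mathcal G_k\cap\mathcal G_k'$, the two copies of $Y$ start at the same point and both tend to zero. Summing the $F$-component of their difference in (9), and using (12), gives

$$|\Xi|\le L(k^{-\kappa}\mathcal M+\omega_k)\qquad\text{on }\mathcal G_k\cap\mathcal G_k'.\tag{13}$$

By (11) and $\nu>0$, the right side has conditional expectation $o(k^{\nu-1/2})$.

We now show that $\Xi$ is often larger than this. By (6), the leading noise term in $E_t-E_{t-1}$ is $\gamma_t\mathcal LH^{-1}\mathcal L^\top\xi_t$, which has mean zero given the past and $X_t$. At the center, under optimal selection, its $F$-component has variance

$$\sigma^2\gamma_t^2\|(P_U+P_V)F\|^2=\sigma^2\gamma_t^2\lambda^2 .$$

For small $r$ and large $t$, the summands of $\Xi$ therefore have conditional variances at least $\ell t^{2\nu-2}$. Their conditional fourth moments are at most $Lt^{4\nu-4}$. Orthogonality and Burkholder's inequality give

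$$\mathbb E_k\Xi^2\ge\ell k^{2\nu-1},\qquad\mathbb E_k\Xi^4\le Lk^{4\nu-2}.$$

By the Paley–Zygmund inequality, $\mathbb P(|\Xi|\ge\ell k^{\nu-1/2}\mid\mathcal F_k)\ge\ell$. Combining this with (13) and Markov's inequality,

$$\mathbb P(\mathcal G_k\mid\mathcal F_k)^2=\mathbb P(\mathcal G_k\cap\mathcal G_k'\mid\mathcal F_k)\le1-\ell+o(1),$$

uniformly over histories. Hence $\mathbb P(\mathcal Z)=0$.

**Step 4: regret.** Equations (8) and (10) give $\bar r_t=O(t^{-2\nu})$.

For the lower bound, fix a run with $Z\ne0$. Since $\nu<1/2$ forces $\rho>0$, Lemma 1 gives $Z\in(U+V)\setminus V$. As functions of a fresh feature draw, the scores in cycle $t$ equal

$$x_i^\top(\beta_i+t^{-\nu}Z_i)+o(t^{-\nu})$$

uniformly. Apply Assumption 3 with $E=Z$ and $\varepsilon=t^{-\nu}$. For large $t$, on a set of features of probability at least $\ell t^{-\nu}$, a nonoptimal unit outscores an optimal one while $\Delta\ge\ell t^{-\nu}$. On this set $S_t\ne S^*$, so the regret is at least $\Delta$.

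Thus $\bar r_t\ge\ell^2t^{-2\nu}$ eventually. Summation and the conditional Borel–Cantelli lemma complete the proof. ∎

## Appendix E. Proofs for the Examples

**Proof of Proposition 3.** Unit $i$ is optimal exactly when $c_iz>0$, apart from the null event $z=0$. This gives Assumption 1. A nearby rank-one matrix predicts $c_i'(z-z_0)$, with $c'$ near $c$. Its gap is at least $\ell|z-z_0|$, which gives Assumption 2.

Identify a matrix with its vector of prediction functions. Then $U$ is spanned by $(c_i)_i$ and $(c_iz)_i$, while $V=\{(d_iz)_i:d\in\mathbb R^N\}$. Their intersection is spanned by $(c_iz)_i$. Because the memberships come in opposite pairs, $(c_i)_i$ is orthogonal to this intersection. Its squared norm is $\sum c_i^2/2$. Its projection onto $V$ has squared norm

$$\sum_i\frac{(c_i\mathbb E|z|/2)^2}{1/2}=(\mathbb E|z|)^2\sum_ic_i^2/2 .$$

Hence $\rho=\mathbb E|z|$.

An element of $(U+V)\setminus V$ has the form $(gc_i+d_iz)_i$ with $g\ne0$. With probability at least $\ell\varepsilon$, the covariate lies between $-\varepsilon g/2$ and $-\varepsilon g/4$. There $\Delta\ge\ell\varepsilon$, and the perturbed predictions are $c_i(z+\varepsilon g)+O(\varepsilon^2)$. The number $z+\varepsilon g$ has the opposite sign to $z$ and has magnitude at least $\varepsilon|g|/2$. Assumption 3 follows. ∎

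**Proof of Corollary 1.** Here $\mathbb E|z|=\sqrt3/2$, so the first claim follows from Theorem 1.

The matrices predicting $c_i'(z-z_0)$, with $c_1'>c_2'$ and $|z_0|<\sqrt3$, form a connected admissible family containing $B^*$. We show that the first estimate lies in this family with positive probability.

Suppose $z_1>1$, and let $i$ be the first unit monitored. Let $f$ be its initial prediction. For $\theta_0$ near the truth, $f$ is positive if $i=1$ and negative if $i=2$. Since $b_0=d_0=0$ and $A_0=\eta_1I$, the Sherman–Morrison formula shows that $Q_1C_1$ is almost surely a positive multiple of

$$f\,(1,z_1)^\top(D_0^{-1}e_i)^\top .$$

This matrix has $z_0=-1/z_1\in(-1,0)$. The vector $(1,-1)^\top$ is an eigenvector of $D_0$ with positive eigenvalue, so $f\,(1,-1)D_0^{-1}e_i>0$. Thus $c_1'>c_2'$.

Proposition 2(a) gives $\mathbb P(\mathcal C)>0$, and Fatou's lemma gives the bound on $\mathbb ER(T)$. ∎

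**Proof of Proposition 4.** Each unit is optimal on a nonempty open cone of features, which gives Assumption 1. For $B$ near $B^*$, the differences $x_i^\top B_i-x_j^\top B_j$ have uniformly bounded densities, which gives Assumption 2.

If $E\notin V$, some column $E_j$ is not parallel to $\beta_j$. Choose $i\ne j$, and put $f_k=x_k^\top\beta_k$ and $g=x_j^\top E_j-x_i^\top E_i$. The linear functionals $f_1,\dots,f_N,g$ are linearly independent. Their joint density is therefore bounded below on some cube $[-3d,3d]^{N+1}$.

Among the units other than $i$ and $j$, require $M-1$ to have $f_k\in[2d,3d]$ and the rest to have $f_k\in[-3d,-2d]$. Require also

$$f_j\in[-d,0],\qquad f_i-f_j\in[d\varepsilon/2,d\varepsilon],\qquad g\in[2d,3d].$$

For $\varepsilon\le1$, this event has probability at least $\ell\varepsilon$. On it, $i$ is optimal, $j$ is not, $\Delta\ge d\varepsilon/2$, and $f_j-f_i+\varepsilon g\ge d\varepsilon$. This proves Assumption 3. ∎
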